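# The Exact Iteration Complexity of Parallel and Sequential Splitting Methods for Random Stable Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for stable principal component pursuit (SPCP) combine singular value shrinkage with entrywise shrinkage, either in parallel or in sequence. We determine how many iterations they need on large random instances. The low-rank component is a product of Gaussian factors with proportional dimensions, the corruption is i.i.d. and symmetric with finite positive variance, entries are sampled at a constant rate, and the solution is asymptotically nonzero. Throughout, the dimension tends to infinity before the tolerance $\varepsilon$ tends to zero. We prove that the proximal fully parallel splitting method, with its sparse variable confined to the observed entries, needs $O(\log(1/\varepsilon))$ iterations independently of the dimension. No smallness of the rank or of the corruption rate is required. We then identify a constant $\theta\in(0,1)$ such that the best sequential splitting method needs $(1+o(1))\log(1/\varepsilon)/\log(1/\theta)$ iterations. The best fully parallel method needs asymptotically exactly twice as many, even if it solves any fixed number of subproblems per iteration.

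## 1. Introduction

Stable principal component pursuit (SPCP) separates an incomplete and noisy matrix $D\in\mathbb R^{p\times q}$ into a low-rank part and a sparse part [1–3]. Its three-block form is
$$
\min_{L,S,U}\ \|L\|_*+\tau\|S\|_1+\frac1{2\mu}\|P_\Omega U\|_F^2\quad\text{s.t.}\quad L+S+U=D, \tag{1}
$$
where $P_\Omega$ keeps the observed entries and sets the others to zero.

Building on the Jacobian decompositions in [4, 5], Sun, Liu and Sun [6] introduced the proximal fully parallel splitting method (PFPSM) for (1) and proved its convergence. On their random test problems, the iteration counts hardly change when the dimension doubles. PFPSM also often takes more iterations than a partially sequential competitor, which they compare to the relation between the Jacobi and Gauss–Seidel iterations. For consistently ordered linear systems, that relation is Young's theorem [7]: Gauss–Seidel converges exactly twice as fast as Jacobi.

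These observations raise two questions. Is the typical convergence rate linear and independent of the dimension? Can a better fully parallel method close the gap to sequential methods?

The available theory leaves both questions open. Error bounds and quadratic growth for nuclear norm problems are known under conditions such as strict complementarity and restricted injectivity, with constants that depend on the instance [8, 9]. The geometric rates in [10] hold down to the statistical error, which does not vanish in our setting. Oracle lower bounds such as [11] concern worst-case functions. Optimal average-case methods are known for quadratic problems [12], and optimal first-order estimators are known for certain Gaussian models [13].

Closer to our work are orthogonal and vector approximate message passing [14, 15], whose convergence for convex regression with rotationally invariant designs is studied in [16]. Problem (1) has no random design separating its two nonlinearities. A recent message passing analysis for extensive-rank matrices [17] accordingly relies on a Gaussian equivalence conjecture.

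We answer both questions for the Gaussian factor model of Assumption 1 below. Its amplitudes are scaled so that the three terms of (1) are comparable, and the zero solution is excluded.

First, for each fixed $\varepsilon$, PFPSM reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations with probability tending to one, and the constant does not depend on the dimension (Theorem 14). We use scalar proximal terms and impose the redundant constraint $S=P_\Omega S$. Every Glowinski factor $\eta>0$ is allowed, whereas [6] requires $\eta\in(\sqrt3/2,2/\sqrt3)$.

Second, consider all methods built from spectral maps, entrywise maps and bounded, possibly adaptive, linear combinations (Definition 2). Let $N_{\rm seq}(\varepsilon)$ and $N_{\rm par}(\varepsilon)$ be the least numbers of sequential and fully parallel iterations that give a normalized objective gap at most $\varepsilon$ with probability tending to one. Then, as $\varepsilon\downarrow0$,
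$$
N_{\rm seq}(\varepsilon)\sim\frac{\log(1/\varepsilon)}{\log(1/\theta)},\qquad
N_{\rm par}(\varepsilon)\sim\frac{2\log(1/\varepsilon)}{\log(1/\theta)}, \tag{2}
$$
where $\theta\in(0,1)$ is defined in Lemma 9 (Theorem 18). Thus Young's factor of two holds between the optimal methods of the two classes. The methods attaining (2) are tuned to the distribution of the data.

The proofs take place in a Hilbert space spanned by graph matrices [18]. Related diagram expansions for vector iterations appear in [19, 20], and one entrywise nonlinearity applied to invariant matrices is treated in [21]. Our space carries both a free Fock structure [22] and a Gaussian one [23], which lets us compose spectral and entrywise maps to any fixed depth. The auxiliary problem in Lemma 8 is in the spirit of [24], and covariance recursions like the one in Lemma 9 are familiar from [25].

Section 2 gives the model and constructs the limit space. Section 3 solves the limit problem and relates it to the finite one. Section 4 treats PFPSM, Section 5 proves (2), and Section 6 concludes.

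## 2. Preliminaries

### 2.1. The model and the methods

Put $n=\sqrt{pq}$ and $\langle X,Y\rangle_n=\operatorname{Trace}(X^TY)/n$, with norm $\|\cdot\|_n$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $\operatorname{clip}_t$ for entrywise projection onto $[-t,t]$, $\operatorname{soft}_t=\mathrm{id}-\operatorname{clip}_t$, and $\mathcal D_t$ for soft thresholding of singular values. Constants $C$ may depend on the model and on algorithm parameters, but not on $n$ or the iteration counter.

Eliminating $S,U$ from (1) and dividing by $n$ gives $\Phi_n=f_n+g_n$, where
$$
f_n(L)=\frac{\|L\|_*}{n},\qquad
g_n(L)=\max_{Y=P_\Omega Y,\ \|Y\|_\infty\le\tau}\Big\{\langle Y,D-L\rangle_n-\frac\mu2\|Y\|_n^2\Big\}. \tag{3}
$$
The maximizer is
$$Y(L)=P_\Omega\operatorname{clip}_\tau((D-L)/\mu)=-\nabla g_n(L).$$
Set $\operatorname{Gap}_n(L)=\Phi_n(L)-\min\Phi_n$.

*Assumption 1.* (a) The ratios $p/n$, $q/n$, $r/n$ tend to $\alpha_1,\alpha_2,\alpha_3\in(0,\infty)$, and
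$$
D=P_\Omega(L_0+Z/\sqrt n),\qquad L_0=V_1V_2^T/n,\qquad \tau=\kappa/\sqrt n .
$$
Here $V_1\in\mathbb R^{p\times r}$ and $V_2\in\mathbb R^{q\times r}$ are standard Gaussian. The entries of $Z$ are i.i.d. and symmetric, with variance in $(0,\infty)$. Each entry is observed independently with probability $\pi\in(0,1]$. All these objects are independent, and $\kappa,\mu>0$, $\pi$ and the law of the entries of $Z$ are fixed.

(b) $\limsup_n\mathbb E\|\mathcal D_1(Y(0))\|_n^2>0$.

The matrix $Z$ may combine sparse outliers with dense noise. Since $L=0$ is optimal exactly when $\mathcal D_1(Y(0))=0$, part (b) excludes the trivial solution; see also Remark 7. Assumption 1 is in force throughout.

*Definition 2.* A *spectral map* applies an odd Lipschitz function to the singular values of a matrix. An *entrywise map* sends $X_1,\dots,X_m$ to the matrix with entries
$$n^{-1/2}\phi\big(\sqrt n(X_1)_{ij},\dots,\sqrt n(X_m)_{ij};\,1_{(i,j)\in\Omega}\big),$$
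where $\phi(\cdot;0)$ and $\phi(\cdot;1)$ are odd and Lipschitz.

A *splitting method* keeps a list of matrices, initially just $D$. In one *stage*, it applies finitely many such maps to linear combinations of the matrices available at the start of the stage, and appends the results. Its output is a linear combination of the list. The number and choice of maps do not depend on $n$. The coefficients may be arbitrary functions of the data, each bounded uniformly in $n$.

An iteration of a *fully parallel* method is one stage, with maps of both kinds. An iteration of a *sequential* method is a stage of spectral maps followed by a stage of entrywise maps. We let $N_{\rm par}(\varepsilon)$, respectively $N_{\rm seq}(\varepsilon)$, be the least $k$ for which some method of that type, after $k$ iterations, outputs $L$ with $\mathbb P(\operatorname{Gap}_n(L)\le\varepsilon)\to1$.

### 2.2. The limit space

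Take disjoint index sets $I_1,I_2,I_3$ of sizes $p,q,r$, called colours. We view every matrix as a block of a matrix indexed by their union. Attach independent vectors $\omega_{xy}=(\omega^1_{xy},\omega^2_{xy})\sim N(0,I_2)$ to the unordered pairs of indices. Realize $V_1,V_2$ as the $I_1\times I_3$ and $I_2\times I_3$ blocks of $(\omega^1_{xy})$. On $I_1\times I_2$, realize $Z_{ij}$ as an odd function $z(\omega^1_{ij})$, and the sampling by a threshold on $|\omega^2_{ij}|$.

For a sequence $X=(X_n)$ of random matrices, put
$$\|X\|=\limsup_n(\mathbb E\|X_n\|_n^2)^{1/2}.$$
After identifying sequences at distance zero, the sequences of finite norm form a complete space, by a diagonal argument. Maps that are Lipschitz uniformly in $n$ act on this space.

A *network* is a finite simple graph $\Gamma$ with coloured vertices and terminals $o,o'$, each edge $e$ being labelled by a nonconstant orthonormal Hermite polynomial $h_e$ on $\mathbb R^2$. We require that either $\Gamma$ is the single vertex $o=o'$, or $o\ne o'$ and every vertex lies on a simple path between the terminals. Define
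$$
M_\Gamma=n^{-(|V(\Gamma)|-1)/2}\sum_\iota\ \prod_e h_e(\omega_{\iota(e)})\ \mathbf e_{\iota(o)}\mathbf e_{\iota(o')}^T, \tag{4}
$$
where $\iota$ runs over the injective colour-preserving maps of the vertices to indices. Hermite orthogonality gives
$$
\lim_n\mathbb E\langle M_\Gamma,M_{\Gamma'}\rangle_n=|\operatorname{Iso}(\Gamma,\Gamma')|\prod_{v\in V(\Gamma)}\alpha_v. \tag{5}
$$
Here isomorphisms preserve terminals, colours and labels, and $\alpha_v$ is the ratio belonging to the colour of $v$. Hence the closed span $\mathcal K$ of the $M_\Gamma$ is a Hilbert space. It contains the identity matrix $I$.

Write $AB$ for the series composition of networks $A$ and $B$.

**Lemma 3.** *If $\Gamma\Gamma'$ is defined, then in $\mathcal K$,*
$$
M_\Gamma M_{\Gamma'}=\sum_{\Gamma=AB,\ \Gamma'=B'A'}\alpha_v^{-1}\langle M_B^T,M_{B'}\rangle\,M_{AA'}, \tag{6}
$$
*where $v$ joins $A$ to $B$, and terms with mismatched colours are zero. Moreover, $\langle X_n,Y_n\rangle_n\to\langle X,Y\rangle$ in $L^1$ for all $X,Y\in\mathcal K$.*

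*Proof.* We may assume that neither network is a single vertex. Sort the terms of the product according to which vertices of $\Gamma$ and $\Gamma'$ receive the same index. Suppose $k+1$ pairs are identified, including the two inner terminals. Expand the products of labels on identified edges in the Hermite basis, and delete edges with constant label.

Let $J$ be the set of vertices that become isolated, excluding the two outer terminals. Summation over $J$ gives a deterministic factor $O(n^{|J|})$. By orthogonality on the remaining vertices, the term has $\mathbb E\|\cdot\|_n^2=O(n^{|J|-k})$.

If $J$ is empty, only $k=0$ survives, giving $M_{\Gamma\Gamma'}$. Otherwise, all vertices of $J$ and all their neighbours in $\Gamma$ and $\Gamma'$ are identified vertices. Since $\Gamma$ is connected and its outer terminal is not in $J$, some identified vertex lies outside $J$. Thus $|J|\le k$, with equality only if there is exactly one such vertex $v$.

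In that case $J$ is a union of components of $\Gamma-v$. Every such component contains a terminal, so $J$ is the component of the inner terminal. Hence $\Gamma=AB$ with $V(B)=J\cup\{v\}$, and similarly $\Gamma'=B'A'$. All edges of $B$ and $B'$ meet $J$ and must cancel. The identification is therefore an isomorphism of the reversed $B$ onto $B'$. Each such isomorphism contributes $M_{AA'}\prod_{u\in J}\alpha_u$, and (5) gives (6).

Networks with distinct terminals have zero trace. So (6) shows that $\langle M_\Gamma,M_{\Gamma'}\rangle_n$ converges to a constant. The last assertion follows by density. ∎

A *letter* is a network with distinct terminals that no vertex separates. Every network is uniquely a series composition of letters, which we call a *word*. By (5), the words of length $m$ span the $m$-fold tensor product of the space of letters, with matching colours and weights $\alpha_v^{-1}$ at the junctions. We may therefore form words from arbitrary elements of the closed span of the letters.

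Call a matrix *odd* if it changes sign when we negate every $\omega_{xy}$ with exactly one index in $I_1$. Let $\mathcal H$ be the space of odd $I_1\times I_2$ elements of $\mathcal K$. Then
$$\mathcal H=\mathcal P\oplus\mathcal S,$$
where $\mathcal P$ is spanned by letters and $\mathcal S$ by longer words. The unit vector $\ell=L_0/\sqrt{\alpha_3}$ lies in $\mathcal S$. Put $\mathcal S'=\mathcal S\cap\ell^\perp$.

For a closed subspace $\mathcal P_0\subset\mathcal P$, let $\mathcal F(\mathcal P_0)\subset\mathcal H$ be the closed span of the $I_1\times I_2$ words formed from $\mathcal P_0$, $V_1/\sqrt n$, $V_2/\sqrt n$ and their transposes.

**Lemma 4.**

1. *Spectral maps preserve $\mathcal H$ and each $\mathcal F(\mathcal P_0)$.*
2. *Each orthogonal map of $\mathcal P$ extends to an orthogonal map of $\mathcal H$ that fixes $\mathcal F(0)$ pointwise and commutes with spectral maps.*
3. *If $X\in\mathcal H$ involves only words of length at most $m$, it has a representative with $\|X_n\|_{\rm op}\le C_m\|X\|$.*

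*Proof.* Let $X$ be a finite combination of networks of length at most $m$. By (6), left multiplication by $X$ is a sum of boundedly many tensor contractions. It thus extends to an operator $T_X$ on $\mathcal K$ with $\|T_X\|\le C_m\|X\|$. If $X$ is symmetric, $T_X$ is self-adjoint.

Let $X$ be symmetric, complexify $\mathcal K$, and take $\zeta\notin\mathbb R$ and $u\in\mathcal K$. Choose a finite combination $w$ with $(T_X-\zeta)w$ arbitrarily close to $u$. Since $\|(X_n-\zeta)^{-1}\|_{\rm op}\le|\operatorname{Im}\zeta|^{-1}$, it follows that $(X_n-\zeta)^{-1}u_n$ represents $(T_X-\zeta)^{-1}u$. By the Stone–Weierstrass theorem, $\phi(X_n)u_n$ represents $\phi(T_X)u$ for all $\phi\in C_0(\mathbb R)$.

If a compactly supported cutoff $\phi_0$ equals one on the spectrum of $T_X$, then $(1-\phi_0)(X_n)X_n$ represents zero. Therefore
$$\phi(X)=\phi(T_X)I$$
for every Lipschitz $\phi$ with $\phi(0)=0$. Such matrix functions are Lipschitz in the Frobenius norm, so the identity extends to all symmetric $X$ of bounded word length.

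Apply it to $X+X^T$ and take the $I_1\times I_2$ block. This gives assertion 1 by density, and assertion 3 by clipping the singular values. For assertion 2, let the orthogonal map $O$ act letter by letter on $\mathcal P$ and $\mathcal P^T$, and trivially on their complement in the space of letters. Formula (6) gives $OT_X=T_{OX}O$, and the same identity applies. ∎

**Lemma 5.** *The space $\mathcal H$ can be identified isometrically with a space of square-integrable random variables, on a probability space carrying $\omega\sim N(0,I_2)$, as follows.*

1. *The elements of $\mathcal S$ are centred, jointly Gaussian and independent of $\omega$. Every odd square-integrable function of $\omega$ and these variables belongs to $\mathcal H$. For odd $h\in L^2$, the matrix $(h(\omega_{ij})/\sqrt n)$ corresponds to $h(\omega)$.*
2. *Entrywise maps act by applying $\phi$ to the random variables. This remains true for $\phi(x;\omega)$ that is odd and uniformly Lipschitz in $x$, and even and almost everywhere continuous in $\omega$.*

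*Proof.* Call an $I_1\times I_2$ network a *strand* if its nonterminal vertices form a nonempty connected graph and its terminals are not adjacent. Every word of length at least two is a strand. Every $I_1\times I_2$ network is a parallel composition of strands $\Gamma_1,\dots,\Gamma_m$ and at most one edge. Denote the label of that edge by $h$, with $h=1$ if it is absent. Adjoin the constant matrix with entries $n^{-1/2}$ as the case $m=0$, $h=1$.

Let $\xi$ be an isonormal Gaussian process on the closed span of the strands, independent of $\omega$. Assign to the network the Wick product
$$h(\omega)\,{:}\xi(M_{\Gamma_1})\cdots\xi(M_{\Gamma_m}){:}\,.$$
By (5) and $\alpha_1\alpha_2=1$, this defines an isometry onto $L^2(\omega,\xi)$; see [23, Chapters 2–3]. Restricting to odd elements gives assertion 1.

Now expand the entrywise product $\sqrt n\,M_\Gamma\circ M_{\Gamma'}$ as in Lemma 3. A term with $k$ identified pairs of nonterminal vertices, of which $k'$ become isolated, has squared norm $O(n^{k'-k})$. It survives only when $k'=k$, that is, when whole strands cancel in pairs. Each pair contributes its inner product, and the labels on the terminal edge multiply. This is the multiplication rule for Wick products.

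The entries of each error term are identically distributed Gaussian polynomials of bounded degree. By hypercontractivity, after multiplication by $\sqrt n$ they tend to zero in every $L^k$. We may thus iterate the rule, so the isometry respects all polynomials. Pairing with the constant matrix shows that $\omega_{ij}$ and finitely many strand entries $\sqrt n(M_\Gamma)_{ij}$ converge jointly to $\omega$ and $\xi(M_\Gamma)$, in all moments and hence in law.

For polynomial arguments of $\phi$, approximate the resulting function of $(\omega,\xi)$ in $L^2$ by a polynomial in the same variables. Convergence in law and uniform integrability transfer the approximation error to the matrices. This proves assertion 2 for such arguments. Lipschitz continuity gives the general case. ∎

For a closed subspace $\mathcal S_0\subset\mathcal S$, let $\mathcal B(\mathcal S_0)$ consist of the elements of $\mathcal H$ that are functions of $\omega$ and $\mathcal S_0$. The definitions and Gaussian independence give
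$$
P_{\mathcal P}\mathcal F(\mathcal P_0)=\mathcal P_0,\qquad P_{\mathcal S}\mathcal B(\mathcal S_0)=\mathcal S_0 . \tag{7}
$$

For $X\in\mathcal H$, the values $f_n(X_n)$ and $g_n(X_n)$ converge in probability to constants $f(X)$ and $g(X)$. For $g_n$, use (3) and Lemmas 3 and 5. For $f_n$, use Lemmas 3 and 4 together with
$$|f_n(X_n)-\langle X_n,X_n-\mathcal D_tX_n\rangle_n/t|\le Ct.$$
The functions $f,g$ are convex and Lipschitz. Passing to the limit in the subgradient inequalities gives $\operatorname{prox}_{tf}=\mathcal D_t$ and $\nabla g=-Y$. In terms of random variables, $D=1_\Omega(\sqrt{\alpha_3}\,\ell+z)$ and
$$
Y(X)=1_\Omega\operatorname{clip}_\kappa\frac{D-X}{\mu},\qquad
\operatorname{prox}_{tg}(R)=R+t\,1_\Omega\operatorname{clip}_\kappa\frac{D-R}{\mu+t}. \tag{8}
$$
Since $\nabla g$ is $1/\mu$-Lipschitz,
$$
g(X')-g(X)+\langle Y(X),X'-X\rangle\ge\frac\mu2\|Y(X')-Y(X)\|^2. \tag{9}
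$$
Lemma 4(3) and Lemma 5(1) give, respectively,
$$
f(X)\ge\frac{|\langle X,\ell\rangle|+\|P_{\mathcal P}X\|}{C},\qquad
\mathbb E[w|X|]\ge\frac{\|P_{\mathcal S}X\|}{C}-\|P_{\mathcal P}X\| \tag{10}
$$
for every weight $w(\omega)\in[0,1]$ with $\mathbb Ew\ge\pi/2$. The maps of Lemma 4(2), which we call *rotations*, preserve $f$.

We use the following result of Dozier and Silverstein [26]. Suppose the singular value distribution of $W_n$ converges almost surely to a deterministic law, and $G_n$ is an independent matrix with i.i.d. $N(0,1/n)$ entries. For $t>0$, the singular value distribution of $W_n+tG_n$ converges to a law that has a density on $(0,\infty)$.

**Lemma 6.** *Let $X\ne0$ and $Y\in\partial f(X)$. Then $Y\neq0$, and $Y$ is not of the form $W+c$ with $W\in\mathcal F(0)$ and $0\ne c\in\mathcal P$.*

*Proof.* Some finite combination of words has nonzero inner product with $X$. By Lemma 4(3), $\langle Y,X\rangle=f(X)>0$, so $Y\ne0$.

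Let $R=X+Y$ and choose the representatives $X_n=\mathcal D_1R_n$ and $Y_n=R_n-X_n$. Then $Y_n$ has at least $\operatorname{rank}X_n\ge\|X_n\|_*^2/\|X_n\|_F^2$ singular values equal to one. With probability tending to one, this is a positive fraction of them.

If $Y=W+c$, a rotation lets us assume $c=\|c\|(\omega^1_{ij}/\sqrt n)$. We may take $W_n$ to depend only on $V_1,V_2$. Its singular value distribution converges in probability by Lemmas 3 and 4, and hence almost surely along a subsequence. By [26] and Mirsky's inequality, the limiting distribution for $Y_n$ has no atom at one. This is a contradiction. ∎

*Remark 7.* Write $Y(0)=y_0\ell+c$ with $c\in\mathcal P$. If Assumption 1(b) fails, then $Y(0)\in\partial f(0)$. Rotation, symmetry and convexity give $c\in\partial f(0)$, so the Marchenko–Pastur law forces $\|c\|(\sqrt{\alpha_1}+\sqrt{\alpha_2})\le1$. On the other hand, $\liminf_{\mu\downarrow0}\|c\|^2\ge\kappa^2(\pi-0.64\pi^2)$. For example, (b) holds for square matrices with $\kappa=1$, sampling rate at least $1/3$, and all sufficiently small $\mu$.

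## 3. The Limit Problem

We now minimize $\Phi=f+g$ over $\mathcal H$. The first lemma finds step sizes for which the two proximal maps exchange information only through unit vectors of $\mathcal P$ and $\mathcal S'$.

**Lemma 8.** *There are real numbers $m,y$ and positive numbers $a,b,a',b'$ with the following property. Put*
$$t_1=b/b',\quad m_1=m+t_1y,\quad a_1=a+t_1a',\qquad t_2=a/a',\quad m_2=m-t_2y,\quad b_2=b+t_2b'.$$
*For all unit vectors $c\in\mathcal P$ and $s\in\mathcal S'$, there are unit vectors $\sigma(c)\in\mathcal S'$ and $\chi(s)\in\mathcal P$ such that*
$$
\begin{aligned}
X_f(c)&:=\operatorname{prox}_{t_1f}(m_1\ell+a_1c)=m\ell+ac+b\sigma(c),\\
Y_f(c)&:=y\ell+a'c-b'\sigma(c)\in\partial f(X_f(c)),\\
X_g(s)&:=\operatorname{prox}_{t_2g}(m_2\ell+b_2s)=m\ell+a\chi(s)+bs,\\
Y_g(s)&:=y\ell+a'\chi(s)-b's=Y(X_g(s)).
\end{aligned} \tag{11}
$$
*The values $f(X_f(c))$ and $g(X_g(s))$ do not depend on $c$ and $s$.*

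*Proof.* Fix unit vectors $c^\circ\in\mathcal P$ and $s^\circ\in\mathcal S'$. Minimize $f(X_f)+g(X_g)$ over the convex cone given by
$$
\begin{aligned}
X_f&=m\ell+ac^\circ+u,& u&\perp\ell,c^\circ,& \|u\|&\le b,\\
X_g&=m\ell+bs^\circ+v,& v&\perp\ell,s^\circ,& \|v\|&\le a.
\end{aligned}
$$
By (10) and $g(X)\ge\kappa\mathbb E[1_\Omega|X|]-C$, the sublevel sets are bounded, so a minimizer exists.

At the minimizer, put $Y_g=Y(X_g)$. For some $Y_f\in\partial f(X_f)$, the linear functional $(Y_f,-Y_g)$ is nonnegative on the cone and vanishes at the minimizer. Nonnegativity means
$$
Y_f=y\ell+a'c^\circ+u',\quad \|u'\|\le b',\qquad
Y_g=y\ell-b's^\circ+v',\quad\|v'\|\le a',
$$
with $u'\perp\ell,c^\circ$ and $v'\perp\ell,s^\circ$. Vanishing then means $\langle u,u'\rangle=-bb'$ and $\langle v,v'\rangle=aa'$. Hence
$$
b'u=-bu',\qquad a'v=av'. \tag{12}
$$

*We have $X_f\ne0$.* Otherwise $m=a=0$, $u=v=0$ and $bb'=0$. If $b>0$, then (8) gives $b'=-\langle Y(bs^\circ),s^\circ\rangle>0$. So $b=0$ and $Y_g=Y(0)$, whence $b'=0$, $u'=0$ and $v'\in\mathcal P$. Now $y\ell+a'c^\circ\in\partial f(0)$. Rotation and convexity give $Y(0)=y\ell+v'\in\partial f(0)$, contrary to Assumption 1(b).

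*We have $a',b'>0$.* If $a'=0$, then $Y_g$ is both Gaussian and bounded, so $y=b'=0$ and $Y_f=0$. If $a'>0$ and $b'=0$, then $Y_f=y\ell+a'c^\circ$. Both cases contradict Lemma 6.

*We have $a>0$.* By (12), $X_f+t_1Y_f=m_1\ell+a_1c^\circ$. Suppose $a=0$. Then $v=0$, and $b>0$ because otherwise $Y_g$ would be independent of $s^\circ$. Thus $t_1>0$ and $X_f=X_f(c^\circ)$. By (7) and rotation, $P_{\mathcal P}X_f(c)=0$ for all unit $c$. Firm nonexpansiveness gives
$$\|X_f(c)-X_f\|^2\le a_1\langle X_f(c)-X_f,c-c^\circ\rangle=0.$$
Taking $c\perp c^\circ$ shows that $X_f\in\mathcal F(\mathbb Rc)\cap\mathcal F(\mathbb Rc^\circ)=\mathcal F(0)$. Then $Y_f\in\mathcal F(0)+a'c^\circ$, again contrary to Lemma 6.

*We have $b>0$.* By (12), $X_g=\operatorname{prox}_{t_2g}(m_2\ell+b_2s^\circ)$ with $t_2,b_2>0$. By (8), this is strictly increasing in $s^\circ$, so $b=\langle X_g,s^\circ\rangle>0$.

It follows that $\|u\|=b$ and $\|v\|=a$. By (7), $u\in\mathcal S'$ and $v\in\mathcal P$. This proves (11) for $c^\circ,s^\circ$. Rotations give the assertions for every $c$. Those for every $s$ follow because the law of $(\omega,\ell,s)$ does not depend on $s$. ∎

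Let $\psi_1$ be the power series whose $k$th coefficient is the squared norm of the part of $\sigma(c)$ with exactly $k$ letters $c$ or $c^T$. Let the $k$th coefficient of $\psi_2$ be the squared norm of the part of $\chi(s)$ of Hermite degree $k$ in $s$. Both series have nonnegative coefficients summing to one. Multilinearity of words and Hermite orthogonality give
$$
\begin{aligned}
\langle\sigma(c),\sigma(c')\rangle&=\psi_1(\langle c,c'\rangle),&
\|P_{\mathcal F(\mathcal P_0)}\sigma(c)\|^2&=\psi_1(\|P_{\mathcal P_0}c\|^2),\\
\langle\chi(s),\chi(s')\rangle&=\psi_2(\langle s,s'\rangle),&
\|P_{\mathcal B(\mathcal S_0)}\chi(s)\|^2&=\psi_2(\|P_{\mathcal S_0}s\|^2),
\end{aligned} \tag{13}
$$
where the last identity assumes $\ell\in\mathcal S_0$.

**Lemma 9.** *The constant*
$$\theta=\psi_1'(1)\,\psi_2'(1)$$
*satisfies $0<\theta\le1-\mu b'/b<1$. The maps $\sigma$ and $\chi$ are Lipschitz with constants $\psi_1'(1)^{1/2}$ and $\psi_2'(1)^{1/2}$. There is a unique pair with $s^*=\sigma(c^*)$ and $c^*=\chi(s^*)$. The point $X^*=m\ell+ac^*+bs^*$ minimizes $\Phi$, with*
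$$Y^*:=Y(X^*)=y\ell+a'c^*-b's^*\in\partial f(X^*).$$

*Proof.* Apply the monotonicity of $\partial f$ and inequality (9) to (11). This gives
$$
\begin{aligned}
bb'\|\sigma(c)-\sigma(c')\|^2&\le aa'\|c-c'\|^2,\\
aa'\|\chi(s)-\chi(s')\|^2&\le(bb'-\mu b'^2)\|s-s'\|^2.
\end{aligned}
$$
Letting $c'\to c$ and $s'\to s$ in (13) yields the upper bound on $\theta$.

If $\psi_1$ were constant, then $\sigma(c)\in\mathcal F(0)$, and $Y_f(c)$ would contradict Lemma 6. If $\psi_2$ were constant, then $Y_g(s)$ would be $-b's$ plus a variable independent of $s$, and hence unbounded. So $\theta>0$.

The Lipschitz bounds follow from (13) and $1-x^k\le k(1-x)$ on $[-1,1]$. Thus $\chi\circ\sigma$ is a contraction of the unit sphere of $\mathcal P$. At its fixed point, (11) gives $X_f=X_g$ and $Y_f=Y_g$, which is the optimality condition. ∎

Write $\Phi^*=\Phi(X^*)$.

**Lemma 10.** *For all $X\in\mathcal H$,*
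$$
\Phi(X)-\Phi^*\ge C^{-1}\min\{\|X-X^*\|^2,\|X-X^*\|\}. \tag{14}
$$
*Consequently, for $X$ in a fixed bounded set and $v\in\partial\Phi(X)$,*
$$
\|X-X^*\|\le C\|v\|,\qquad \Phi(X)-\Phi^*\le C\|v\|^2. \tag{15}
$$

*Proof.* By convexity it suffices to prove (14) near $X^*$. Write $X=\tilde m\ell+\tilde ac+\tilde bs$ with unit vectors $c\in\mathcal P$, $s\in\mathcal S'$ and with $\tilde a\ge a/2$, $\tilde b\ge b/2$. Put $\Delta=\Phi(X)-\Phi^*$.

Add the subgradient inequalities at $X_f(c)$ and $X_g(s)$. Since $\langle Y_f,X_f\rangle=\langle Y_g,X_g\rangle$, we obtain
$$
\Delta\ge\langle Y_f(c)-Y_g(s),X\rangle
=\frac{a'\tilde a}2\|c-\chi(s)\|^2+\frac{b'\tilde b}2\|s-\sigma(c)\|^2 .
$$
The contraction property then gives $\|c-c^*\|+\|s-s^*\|\le C\sqrt\Delta$. So $X-X^*$ is within $C\sqrt\Delta$ of
$$h=(\tilde m-m)\ell+(\tilde a-a)c^*+(\tilde b-b)s^*,$$
which lies in the three-dimensional space $E=\operatorname{span}\{\ell,s^*,X^*\}$. Inequality (9) gives $\|Y(X)-Y^*\|\le C\sqrt\Delta$, and hence
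$$\|Y(X^*+h)-Y^*\|\le C\sqrt\Delta.$$

Put $R_2^*=m_2\ell+b_2s^*$. Let $Q$ be the event that the entry is observed and $|D-R_2^*|<(\mu+t_2)\kappa$. Equality here has probability zero. Thus the map $h\mapsto Y(X^*+h)$ on $E$ is differentiable at zero, with derivative $h\mapsto-1_Qh/\mu$.

This derivative is injective. Indeed, on $Q$ we have $X^*=(\mu R_2^*+t_2(\sqrt{\alpha_3}\ell+z))/(\mu+t_2)$, so it suffices to show that $\ell,s^*,z$ are linearly independent on $Q$. For each value of $z$, the event $Q$ is a nonempty open strip in the Gaussian variables $(\ell,s^*)$. A linear relation on $Q$ therefore has zero coefficients for $\ell$ and $s^*$. Its coefficient for $z$ vanishes too, because $\mathbb P(z\ne0)>0$.

Hence $\|h\|\le C\sqrt\Delta$ near $X^*$, proving (14). Combining (14) with $\Delta\le\langle v,X-X^*\rangle$ gives (15). ∎

It remains to show that $\Phi^*$ is the limit of the finite optimal values. This needs an argument, because the finite minimizers are not known to define an element of $\mathcal H$.

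Call a sequence $R$ of $p\times q$ matrices *$K$-regular* if $\sqrt nR_n$ is a $K$-Lipschitz function of the Gaussian variables, in the Frobenius norm, and the law of $R_n$ is invariant under signed permutations of rows and of columns. Define
$$\|R_n\|_\sharp=\inf\{\|R'\|_{\rm op}+\sqrt n\|R''\|_\infty:\ R_n=R'+R''\}.$$

**Lemma 11.** *If $R$ is $K$-regular and $\|R\|\le\delta$ with $0<\delta\le1/8$, then*
$$\limsup_n\mathbb E\|R_n\|_\sharp\le C(1+K)\delta^{1/7}.$$

*Proof.* Put $t=\delta^{1/3}$, $\bar R=\sqrt nR_n$ and $W=\operatorname{soft}_t\bar R$. Then $\|R_n\|_\sharp\le t+\|W\|_{\rm op}/\sqrt n$. By symmetry, $\mathbb EW=0$, and for large $n$ both $\mathbb EWW^T$ and $\mathbb EW^TW$ are at most $C\delta^2nI$.

A unit vector in $\mathbb R^p$ is the sum of a vector of norm at most one with at most $tp$ nonzero entries, and a vector in
$$A_p=\{u:\|u\|_2\le1,\ \|u\|_\infty\le(tp)^{-1/2}\}.$$
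The sparse unit vectors have a $1/2$-net, chosen support by support, with logarithmic cardinality at most $Cnt\log(e/t)$. Gaussian concentration gives
$$\mathbb E\sup_{u\ \rm sparse}\|W^Tu\|_2\le C\sqrt n\big(\delta+K\sqrt{t\log(e/t)}\big),$$
and likewise with rows and columns interchanged.

It remains to bound $u^TWv$ over $A_p\times A_q$. Take $1/4$-nets of these bodies in their own norms. At the cost of a factor two, this reduces the supremum to at most $9^k$ pairs, where $k=p+q$. At most $\|\bar R\|_F^2/t^2$ entries of $\bar R$ have magnitude at least $t$. Hence, for each pair,
$$|\nabla(u^TWv)|\le K\|\bar R\|_F/(t^2n).$$

We use the Maurey–Pisier inequality $\|F-\mathbb EF\|_{L^k}\le C\sqrt k\,\||\nabla F|\|_{L^k}$ for Lipschitz functions of a standard Gaussian vector [27]. Applied first to $\|\bar R\|_F$ and then to $u^TWv$, it gives
$$\|u^TWv\|_{L^k}\le CK\sqrt n\,(\delta+K/\sqrt n)/t^2.$$
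The expected maximum over $9^k$ pairs is at most nine times this bound. Adding the estimates proves the lemma. ∎

**Lemma 12.** *We have $\min\Phi_n\to\Phi^*$ in probability. Thus $\operatorname{Gap}_n(X_n)\to\Phi(X)-\Phi^*$ in probability for every $X\in\mathcal H$.*

*Proof.* Evaluating at $X_n^*$ gives the upper bound. For the lower bound, we construct nearly feasible dual points.

*Step 1: a regular approximation of $Y^*$.* The proximal gradient iteration $X\mapsto\mathcal D_\mu(X+\mu Y(X))$, started at zero, converges in value. By (14), it converges to $X^*$. Fix many steps of it and make three replacements:

- Clip the singular values of $V_i/\sqrt n$ at a large constant. This does not change $L_0$ in $\mathcal H$.
- Replace $z$ by an odd Lipschitz approximation in $L^2$.
- Replace $1_\Omega\operatorname{clip}_\kappa$ in (8) by $\operatorname{clip}_{\kappa w}$, applied with the unmasked data. Here $w(\omega)$ is an even Lipschitz approximation of $1_\Omega$, with $0\le w\le1_\Omega$ and $\mathbb Ew\ge\pi/2$.

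We obtain a sequence $Y^0$, arbitrarily close to $Y^*$, that is $K_0$-regular for some $K_0$ and lies in
$$B_2=\{Y\in\mathcal H:|Y|\le\kappa w\}.$$

*Step 2: alternating projections.* Let $B_1=\partial f(0)$, and let $\Pi_i$ be the projection onto $B_i$. By (10), the support function $f(h)+\kappa\mathbb E[w|h|]$ of the weakly compact set $B_1+B_2$ is at least $\|h\|/C$. So $B_1+B_2$ contains the ball of radius $1/C$.

For $Y\in B_2$, write $Y-\Pi_1Y=t(A_1+A_2)$ with $A_i\in B_i$ and $t=C\|Y-\Pi_1Y\|$. The point $(Y-tA_2)/(1+t)$ lies in $B=B_1\cap B_2$. Therefore
$$\operatorname{dist}(Y,B)\le C\|Y-\Pi_1Y\|.$$

Put $Y^{j+1}=\Pi_2\Pi_1Y^j$ and $R^j=Y^j-\Pi_1Y^j$. As in the classical analysis [28],
$$\operatorname{dist}^2(Y^{j+1},B)\le\operatorname{dist}^2(Y^j,B)-\|R^j\|^2.$$
Hence $\|R^j\|$ decays geometrically. Since $Y^*\in B_1$, we also get $\|Y^j-Y^*\|\le C\|Y^0-Y^*\|$, with $C$ independent of the approximations.

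Perform the same projections at finite $n$. They commute with signed permutations and are nonexpansive, and $\Pi_2$ is Lipschitz in $\omega$. So $R^j$ is $(K_0+K_1j)$-regular for some $K_1$. Lemma 11 gives
$$
\lim_{j\to\infty}\limsup_n\mathbb E\|R_n^j\|_\sharp=0. \tag{16}
$$

*Step 3: weak duality.* For a minimizer $\hat L$ of $\Phi_n$, formula (3) gives
$$
\Phi_n(\hat L)\ge\langle Y_n^j,D\rangle_n-\frac\mu2\|Y_n^j\|_n^2
-\|R_n^j\|_\sharp\,\frac{\|\hat L\|_*+\|\hat L\|_1/\sqrt n}{n}.
$$
The last fraction is bounded in probability. Indeed, $\Phi_n(\hat L)\le\Phi_n(0)$ bounds $\|\hat L\|_*/n$ and $\|P_\Omega\hat L\|_1/n^{3/2}$. The unobserved entries are controlled by
$$\mathbb E\sup_{\|L\|_*\le1}\big|\|P_\Omega L\|_1-\pi\|L\|_1\big|\le C\sqrt n.$$
This follows from symmetrization and the contraction principle [29, Theorem 4.12], which bound the left side by four times the expected operator norm of a random sign matrix.

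Finally, $\Phi^*=\langle Y^*,D\rangle-\frac\mu2\|Y^*\|^2$. Let $n\to\infty$, then $j\to\infty$ using (16), and then $Y^0\to Y^*$. ∎

## 4. The Proximal Fully Parallel Splitting Method

We use scalar proximal terms and the correction metric chosen in the experiments of [6]. We also confine $S$ to $\Omega$. Every solution of (1) satisfies this constraint, and it is vacuous under full observation.

Fix $\beta,\eta>0$, $\nu\ge0$ and $\gamma\in(0,2)$, and put $\varrho=\beta(1+\nu)$. For $W=(L,S,U,\Lambda)$, define
$$\|W\|_G^2=\varrho(\|L\|_n^2+\|S\|_n^2+\|U\|_n^2)+\frac1{\eta\beta}\|\Lambda\|_n^2 .$$

*Algorithm 13* (PFPSM).

*Step 0.* Set $W^0=0$.

*Step 1* (prediction). With $\hat\Lambda=\Lambda^k-\beta(L^k+S^k+U^k-D)$, compute
$$
\begin{aligned}
\tilde L^k&=\mathcal D_{1/\varrho}(L^k+\hat\Lambda/\varrho),&
\tilde S^k&=P_\Omega\operatorname{soft}_{\tau/\varrho}(S^k+\hat\Lambda/\varrho),\\
\tilde U^k&=\Big(\mathrm{id}-\frac{P_\Omega}{1+\mu\varrho}\Big)(U^k+\hat\Lambda/\varrho),&
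\tilde\Lambda^k&=\Lambda^k-\eta\beta E,
\end{aligned}
$$
where $E=\tilde L^k+\tilde S^k+\tilde U^k-D$.

*Step 2* (correction). Let $\Delta_1,\Delta_2,\Delta_3$ be the first three blocks of $W^k-\tilde W^k$, and put
$$\varphi_k=\varrho\sum_i\|\Delta_i\|_n^2+\beta\|E\|_n^2+\beta\Big\langle E,\sum_i\Delta_i\Big\rangle_n.$$
Set
$$W^{k+1}=W^k-\gamma\zeta_k(W^k-\tilde W^k),\qquad \zeta_k=\varphi_k/\|W^k-\tilde W^k\|_G^2,$$
with $W^{k+1}=W^k$ if the denominator vanishes.

**Theorem 14.** *Under Assumption 1, for every such choice of parameters there are $C$ and $\lambda\in(0,1)$ with the following property. For each fixed $k$, with probability tending to one,*
$$
\|W^k-\tilde W^k\|_G^2+\operatorname{Gap}_n(\tilde L^k)+\|\tilde\Lambda^k-\Lambda_n^*\|_n^2\le C\lambda^k, \tag{17}
$$
*where $\Lambda_n^*$ is the unique optimal multiplier of (1).*

*Proof.* The inequality
$$\Big|\Big\langle E,\sum_i\Delta_i\Big\rangle\Big|\le\frac{\sqrt3}2\Big(\|E\|^2+\sum_i\|\Delta_i\|^2\Big)$$
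shows that $1/C\le\zeta_k\le C$ for every $\eta>0$. By Lemmas 3–5 and induction, the iterates represent those of the same algorithm run in $\mathcal H$. Indeed, $\zeta_k$ converges in probability unless the limiting residual is zero, and in that case the correction is zero in $\mathcal H$. We now work in $\mathcal H$.

The point $W^*$ with
$$L^*=X^*,\quad \Lambda^*=Y^*,\quad S^*=1_\Omega(D-X^*)-\mu Y^*,\quad U^*=D-L^*-S^*$$
satisfies the optimality conditions of (1). Also,
$$
\Lambda_i=\Lambda^k-\beta E-\beta\sum_j\Delta_j+\varrho\Delta_i
$$
is a subgradient of the $i$th block function at its predictor. Adding the three monotonicity inequalities against $W^*$ gives
$$\langle W^k-W^*,W^k-\tilde W^k\rangle_G\ge\varphi_k.$$
With $e_k=\|W^k-\tilde W^k\|_G$, it follows as in [6] that
$$
\|W^{k+1}-W^*\|_G^2\le\|W^k-W^*\|_G^2-\gamma(2-\gamma)\zeta_k^2e_k^2. \tag{18}
$$
In particular, the iterates and the predictors are bounded.

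Both $E$ and $\Lambda_i-\tilde\Lambda^k$ have norm $O(e_k)$. Off $\Omega$ we have $\Lambda_3=0$. On $\Omega$ we have $\tilde U^k=\mu\Lambda_3$, so
$$D-\tilde L^k=\tilde S^k+\mu\Lambda_2+O(e_k),\qquad \operatorname{clip}_\kappa(\tilde S^k/\mu+\Lambda_2)=\Lambda_2.$$
Therefore $\|Y(\tilde L^k)-\tilde\Lambda^k\|\le Ce_k$. The subgradient $\Lambda_1-Y(\tilde L^k)$ of $\Phi$ at $\tilde L^k$ thus has norm $O(e_k)$, and (15) gives
$$\|\tilde L^k-X^*\|\le Ce_k,\qquad \Phi(\tilde L^k)-\Phi^*\le Ce_k^2.$$

It follows that $\tilde\Lambda^k-\Lambda^*$ and $1_\Omega(\tilde U^k-U^*)$ are $O(e_k)$. Since $\tilde S^k=S^*=0$ off $\Omega$, the bound on $E$ controls the remaining components. Hence $\|W^k-W^*\|_G\le Ce_k$, and (18) gives geometric decay.

Lemmas 3 and 12 transfer the first two bounds in (17) to finite matrices. The third follows from the bound on $Y(\tilde L^k)-\tilde\Lambda^k$ and from $\frac\mu2\|Y(L)-\Lambda_n^*\|_n^2\le\operatorname{Gap}_n(L)$, which is a consequence of (9) for $g_n$. ∎

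## 5. Exact Complexity of Splitting Methods

### 5.1. The lower bound

Define
$$x_0=0,\qquad x_{j+1}=\psi_1(\psi_2(x_j)).$$
The function $\psi_1\circ\psi_2$ is a probability generating function with mean $\theta\in(0,1)$. Hence $x_j<1$, $x_j\to1$, and
$$
\frac{1-x_{j+1}}{1-x_j}\longrightarrow\theta. \tag{19}
$$

**Theorem 15.** *Under Assumption 1, there is a constant $C$, depending only on the model, with the following property. Let $L$ be the output of any sequential method after $j$ iterations, or of any fully parallel method after $2j$ iterations. Then*
$$\mathbb P\big(\operatorname{Gap}_n(L)\ge(1-x_j)/C\big)\to1 .$$

*Proof.* Put $\mathcal S_0=\mathbb R\ell$. Using (7), define $\mathcal P_j$ and $\mathcal S_{j+1}$ recursively by
$$
\mathcal B_j:=\mathcal B(\mathcal S_j)=\mathcal S_j\oplus\mathcal P_j,\qquad
\mathcal F_j:=\mathcal F(\mathcal P_j)=\mathcal P_j\oplus\mathcal S_{j+1}.
$$
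Since $\ell\in\mathcal F(0)$, induction gives
$$
D\in\mathcal B_0\subset\mathcal F_0\subset\mathcal B_1\subset\mathcal F_1\subset\cdots. \tag{20}
$$

Entrywise maps preserve each $\mathcal B_j$, and spectral maps preserve each $\mathcal F_j$. So one stage advances at most one place along (20), however many maps it uses. For constant coefficients, the output therefore lies in $\mathcal B_j$.

By (13), $\|P_{\mathcal S_j}s^*\|^2=x_j$. Thus every $X\in\mathcal B_j$ satisfies
$$\|X-X^*\|^2\ge b^2(1-x_j).$$
Lemmas 10 and 12 prove the claim for constant coefficients.

Adaptive coefficients range over a fixed finite-dimensional cube. On that cube, $\Phi_n(L)$ is a Lipschitz function of the coefficients, with constant at most a fixed multiple of $\|D\|_n$. A finite net makes the bound hold simultaneously on the whole cube, after doubling $C$. It therefore holds for every data-dependent choice. ∎

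### 5.2. An optimal sequential method

The following Peaceman–Rachford-type iteration has the form of vector approximate message passing [15], with the fixed step sizes of Lemma 8.

*Algorithm 16.* Given $R^0$, repeat for $j=0,1,\dots$:

*Step 1* (spectral stage).
$$L^j=\mathcal D_{t_1}(R^j),\qquad \bar R^j=L^j-\frac{t_2}{t_1}(R^j-L^j).$$

*Step 2* (entrywise stage).
$$R^{j+1}=\bar R^j+(t_1+t_2)P_\Omega\operatorname{clip}_\tau\frac{D-\bar R^j}{\mu+t_2}.$$

The analysis needs a starting point with a prescribed correlation with the unknown $L_0$. Such a point can be computed from the data.

**Lemma 17.** *Some splitting method with finitely many stages and constant coefficients outputs $m_1\ell+a_1c$ for a unit vector $c\in\mathcal P$.*

*Proof.* Let $\mathcal A\subset\mathcal H$ be the linear space of outputs of such methods. Put
$$\mathcal A_1=\mathcal A\cap(\mathbb R\ell\oplus\mathcal P),\qquad \mathcal A_2=\mathcal A\cap\mathcal S.$$
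The variables $D$ and $\operatorname{clip}_1D$ are linearly independent elements of $\mathcal A_1$. So $\mathcal A$ contains a nonzero element of $\mathcal P$. By adding a multiple of it, we can increase the norm of the $\mathcal P$-component to any larger value. It thus suffices to find $u\in\mathcal A_1$ with $\langle u,\ell\rangle=m_1$ and $\|P_{\mathcal P}u\|\le a_1$.

Suppose there is none. Then $m_1\ne0$ and
$$
a_1|\langle u,\ell\rangle|\le|m_1|\,\|P_{\mathcal P}u\|\qquad\text{for all }u\in\overline{\mathcal A_1}. \tag{21}
$$

*Step 1: $\mathcal A=\mathcal A_1+\mathcal A_2$.* We show inductively that the stored matrices lie in $E_1+E_2$, for finite-dimensional spaces $E_i\subset\mathcal A_i$ with
$$E_1+E_2\subset\mathcal B(\mathbb R\ell+E_2)\cap\mathcal F(P_{\mathcal P}E_1).$$
Start with $E_1=\mathbb RD$ and $E_2=0$. By (7), an entrywise output becomes an element of $\mathcal A_1$ after subtracting an element of $E_2$; adjoin it to $E_1$. Similarly, a spectral output becomes an element of $\mathcal A_2$ after subtracting an element of $E_1$; adjoin it to $E_2$. Both operations preserve the inclusion.

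*Step 2: a large subspace of $\overline{\mathcal A_1}$.* The proximal gradient iteration shows that $X^*,Y^*\in\overline{\mathcal A}$. Hence
$$R_2^*=X^*-t_2Y^*=m_2\ell+b_2s^*$$
is a limit of sums $u_k+s_k$ with $u_k\in\mathcal A_1$ and $s_k\in\mathcal A_2$. Here $P_{\mathcal P}u_k\to0$, so (21) gives $u_k\to0$ and $s_k\to R_2^*$.

Let $\mathcal N^+$ consist of the elements of $\mathcal H$ that are functions of $(D,R_2^*,1_\Omega)$, and let $\mathcal N=\mathcal N^+\cap(s^*)^\perp$. For any entrywise map $\phi$, subtracting a suitable multiple of $s_k$ from $\phi(D,s_k)$ gives an element of $\mathcal A_1$, by (7). Let $k\to\infty$ and use the density of Lipschitz functions. We find that
$$W-\langle W,s^*\rangle R_2^*/b_2\in\overline{\mathcal A_1}\qquad\text{for all }W\in\mathcal N^+.$$
In particular, $\mathcal N\subset\overline{\mathcal A_1}$.

*Step 3: a contradiction.* The element
$$
R_1^*=m_1\ell+a_1c^*=R_2^*+(t_1+t_2)1_\Omega\operatorname{clip}_\kappa\frac{D-R_2^*}{\mu+t_2} \tag{22}
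$$
belongs to $\mathcal N$ and gives equality in (21). It therefore maximizes $|\langle u,\ell\rangle|/\|u\|$ on $\mathcal N$, and so is a nonzero multiple of $P_{\mathcal N}\ell$.

Now $P_{\mathcal N}\ell$ is a linear combination of $P_{\mathcal N^+}\ell$ and $P_{\mathcal N^+}s^*$. Since $b_2s^*=R_2^*-m_2\ell$, it is a linear combination of $R_2^*$ and $\mathbb E[\ell\mid D,R_2^*,1_\Omega]$.

Given $R_2^*$, the variable $\ell$ is a nondegenerate Gaussian, and $D=\sqrt{\alpha_3}\ell+z$ on observed entries. On those entries, $(D,R_2^*)$ therefore has a positive density, and the conditional mean is a smooth function, being a ratio of Gaussian convolutions. The function in (22) is continuous but not differentiable. This contradiction proves the lemma. ∎

**Theorem 18.** *Under Assumption 1, for the methods of Definition 2,*
$$
\lim_{\varepsilon\downarrow0}\frac{N_{\rm seq}(\varepsilon)}{\log(1/\varepsilon)}=\frac1{\log(1/\theta)},\qquad
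\lim_{\varepsilon\downarrow0}\frac{N_{\rm par}(\varepsilon)}{\log(1/\varepsilon)}=\frac2{\log(1/\theta)}.
$$

*Proof.* The lower bounds follow from Theorem 15 and (19).

For the upper bounds, start Algorithm 16 at the output of Lemma 17. This costs a number of iterations independent of $\varepsilon$. By (11),
$$
R^j=m_1\ell+a_1c_j,\qquad L^j=X_f(c_j),\qquad
\bar R^j=m_2\ell+b_2\sigma(c_j),\qquad c_{j+1}=\chi(\sigma(c_j)).
$$
Lemma 9 gives $\|c_j-c^*\|\le2\theta^{j/2}$. The subgradient $Y_f(c_j)-Y(L^j)$ of $\Phi$ at $L^j$ therefore has norm at most $C\theta^{j/2}$. By (15) and Lemma 12,
$$\mathbb P(\operatorname{Gap}_n(L^j)\le C\theta^j)\to1.$$
This proves the sequential upper bound. A fully parallel method can reproduce each sequential iteration in two iterations, which proves the other. ∎

*Remark 19.* PFPSM is a fully parallel method in the sense of Definition 2, because its dynamic step sizes are bounded. By Theorem 14, it is optimal up to a constant factor. By Theorem 15, every choice of its parameters requires asymptotically at least twice as many singular value decompositions as Algorithm 16.

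## 6. Conclusion

For the random SPCP instances of Assumption 1, we have proved that PFPSM, with $S$ confined to the observed entries, converges linearly at a dimension-independent rate in the large-dimensional limit. We have also determined the optimal rate of all splitting methods in that limit. Full parallelism costs exactly a factor of two in iterations, and solving more subproblems at once does not recover it.

Three questions remain. Our results concern a fixed tolerance as the dimension grows, and do not cover tolerances that shrink with it. They control the objective gap, the stopping residual and the multiplier, but not the distance to a finite-dimensional primal minimizer. Finally, Algorithm 16 uses parameters determined by the data distribution, and its initialization comes from an existence argument. A practical self-tuning version would be worth developing.
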